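# Likelihood Training of Singular Generative Models Attains the Minimax Wasserstein Rate up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model with a low-dimensional latent variable has no density, so likelihood methods fit it to data perturbed by Gaussian noise. For a $\beta$-Hölder generator of $d$ latent variables, the best Wasserstein-1 rate known for this approach is $n^{-\beta/(2\beta+2d)}$. Adversarial estimators reach the minimax rate $n^{-\beta/(2\beta+d-2)}$, and it has been argued that likelihood methods are inherently slower. We show that they are not. If the variance of the perturbation is drawn uniformly at random, a sieve maximum likelihood estimator attains the minimax rate up to a factor $\log n$, for all $\beta\ge1$ and $2\le d\le D$, where $D$ is the ambient dimension. No injectivity, manifold or density assumption is needed. We also prove an oracle inequality for arbitrary generator classes, and show that the earlier exponent is sharp for fixed-variance perturbations on worst-case sieves.

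**Keywords.** Generative models, maximum likelihood, singular distributions, Wasserstein distance, minimax rates

**AMS subject classifications.** 62G05, 62C20, 49Q22, 68T07

## 1. Introduction

Many methods in unsupervised learning represent data in $\mathbb R^D$ as

$$X=g(Z),\qquad Z\sim\eta, \tag{1.1}$$

where $\eta$ is a known *latent law* on $\mathbb R^d$ and $g$ is the *generator*. The law of $X$ is the pushforward $g\#\eta$. When $d<D$ and $g$ is Lipschitz, this law is singular. Errors are then measured in the Wasserstein distances $\mathcal W_p$, and the likelihood of the data is undefined.

Generative adversarial networks (GANs) avoid the likelihood by comparing model and data through test functions. Likelihood methods, including variational autoencoders, convolve the model with a Gaussian. Write $\varphi_s$ for the density of $N(0,sI_D)$ and

$$p_{g,s}(y)=\int\varphi_s(y-g(z))\,\eta(dz).$$

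Given an i.i.d. sample $X_1,\dots,X_n$ and a class $\mathcal G$ of generators (the *sieve*), Chae, Kim, Kim and Lin [5] studied

$$\widehat g\in\arg\max_{g\in\mathcal G}\sum_{i=1}^n\log p_{g,\sigma^2}(X_i+\sigma\xi_i),\qquad \xi_i\sim N(0,I_D), \tag{1.2}$$

with a tuned noise level $\sigma$. Their version also fits the variance of the model. This article concerns the accuracy that estimators of this kind can reach.

### 1.1. Problem statement and summary of contributions

Let $\eta$ be uniform on $[0,1]^d$. Let $\mathcal H^\beta$ be the class of maps $[0,1]^d\to\mathbb R^D$ whose coordinates have $\beta$-Hölder norm at most $K$. These maps may fold, self-intersect or be locally constant. The task is to estimate $\mu=g_0\#\eta$ in $\mathcal W_1$ for an unknown $g_0\in\mathcal H^\beta$.

Up to logarithms, the rate proved for (1.2) in [5] is $n^{-\beta/(2\beta+2d)}$. Chae [4] obtained $n^{-\beta/(2\beta+d)}$ with a GAN. He also proved that, for $d\le D$ and $K$ large enough,

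$$\inf_{\widehat\mu}\sup_{g_0\in\mathcal H^\beta}\mathbb E\,\mathcal W_1(\widehat\mu,g_0\#\eta)\gtrsim n^{-\beta/(2\beta+d-2)}, \tag{1.3}$$

see [4, Thm. 4.1]. A GAN attaining the exponent in (1.3) was later given in [18], with the torus as latent space.

The gap between the two approaches is offered in [4] as an explanation of the practical advantage of GANs, with the remark that "it is hard to expect that the rate can be improved by likelihood approaches". The obstacle is that likelihood theory controls the Hellinger distance, which treats mass misplaced by a small distance and by a large distance alike.

> *Can maximizing a likelihood match adversarial training for singular distributions, and can it attain the rate (1.3)?*

We answer both questions affirmatively, up to logarithmic factors. The objective differs from (1.2) only in that every perturbation has its own variance, drawn uniformly from an interval and used in the likelihood.

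(i) We show that the squared Hellinger distance between Gaussian smoothings, integrated over the variance, controls $\mathcal W_1^2$ up to a factor $D\log n$ and a small remainder (Corollary 2.3).

(ii) We prove an oracle inequality for arbitrary generator classes, with $m\ge1$ perturbed copies of each observation (Theorem 3.2). For $m=1$ it gives the GAN rate of [4], including for compositional generators fitted by ReLU networks. For large $m$ it gives the minimax rate.

(iii) With one perturbation per observation, the estimator is an ordinary sieve maximum likelihood estimator (MLE) for $n$ i.i.d. points. We show that a suitable sieve gives

$$\sup_{g_0\in\mathcal H^\beta}\mathbb E\,\mathcal W_1(\widehat\mu,g_0\#\eta)\lesssim n^{-\beta/(2\beta+d-2)}\log n$$

for all $\beta\ge1$ and $d\ge2$ (Theorem 3.6 and Corollary 3.7). This is our main result.

(iv) We show that some sieves of minimal entropy order force (1.2) to have error $\gtrsim n^{-\beta/(2\beta+2d)}/\log n$, whenever the tuning lets the approximation term dominate the entropy term (Theorem 4.2).

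For $\beta=2$ and $d=4$, the exponent for likelihood methods improves from $1/6$ to the optimal $1/3$. As in [4, 5], the results are statistical and do not address the cost of optimization.

### 1.2. Literature review

**Likelihood methods for singular models.** The closest work is [5]. Its analysis was extended to conditional distributions in [10], and to our knowledge its Wasserstein exponent has not been improved. Adding the same noise to data and model is the principle of spread divergences [24]. Random noise levels are used in practice, notably in SoftFlow [9], so we claim no novelty for the training device. Our contribution is the proof that it removes the statistical gap.

**Minimax rates in Wasserstein distance.** Optimal rates are known for smooth densities [13] and for densities on regular manifolds [6, 19]. For general smooth generators, [16] obtained the rate of the empirical measure, and [4, 18] improved it using discriminators built from pairs of generators.

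Score matching also uses many noise levels. It is near optimal for smooth densities and on regular manifolds [1, 14, 20], and those proofs weight the error at each noise scale by that scale, as we do. They fit scores separately on ranges of noise levels and do not return a generator with $d$ latent variables. Score estimation for noisy images of a Hölder map is studied in [23].

**Techniques.** Our likelihood-ratio bounds follow [3, 25]. The martingale in Section 2 is that of stochastic localization in its Gaussian channel form [2], and Lemma 3.1 is the $\chi^2$-information argument of [7]. We use the first-order conditions for mixture likelihoods [11]. Score equations were used to obtain weak-norm rates for an MLE in [12].

One step is a perturbation bound for posteriors with respect to their priors, of the kind developed in [17] and, for generative priors, in [8]. Such bounds involve the reciprocal of the evidence. Here the first-order conditions control that quantity.

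### 1.3. Outline

Section 2 compares Wasserstein distances with smoothed divergences. Section 3 contains the upper bounds, Section 4 treats fixed-variance perturbations, and Section 5 lists remaining questions.

## 2. Wasserstein distances and smoothed divergences

We first collect standard inequalities. We then prove the comparison that dictates the law of the variance.

### 2.1. Notation and preliminary bounds

We write $\mu(f)=\int f\,d\mu$ and $\mu_s=\mu*N(0,sI_D)$, with density $p_{\mu,s}$. The closed unit ball of $\mathbb R^D$ is $\mathbb B$, and $\|g\|_\infty=\sup_z|g(z)|$. The letter $C$ denotes universal constants, while $\lesssim$ allows dependence on the parameters of the function class. Throughout, $n\ge2$ and estimators are chosen measurably. We use the duality $\mathcal W_1(\mu,\nu)=\sup_f(\mu-\nu)(f)$, where $f$ ranges over 1-Lipschitz functions with $f(0)=0$.

Let $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Factoring $p-q$ and applying Cauchy–Schwarz gives

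$$|(P-Q)(u)|\le 2H(P,Q)\,\|u\|_{L^2((P+Q)/2)}. \tag{2.1}$$

For random variables indexed by a finite set $\Theta$, Jensen's inequality gives

$$\mathbb Ee^{\zeta_\theta}\le1\ \text{ for all }\theta\quad\Longrightarrow\quad\mathbb E\max_\theta \zeta_\theta\le\log|\Theta|. \tag{2.2}$$

Let $P_n$ be the empirical measure of $n$ independent draws from a positive density $p$. For probability densities $p_\theta$ put $L(\theta)=P_n\log(p/p_\theta)$. Then

$$\mathbb Ee^{-nL(\theta)/2}=\big(1-\tfrac12H^2(P,P_\theta)\big)^n\le e^{-nH^2(P,P_\theta)/2}, \tag{2.3}$$

so (2.2) implies

$$\mathbb E\max_\theta\big[H^2(P,P_\theta)-L(\theta)\big]\le\frac{2\log|\Theta|}{n}. \tag{2.4}$$

**Lemma 2.1.** *We have $\mathrm{KL}(\mu_s\|\nu_s)\le\mathcal W_2^2(\mu,\nu)/(2s)$ and $\mathcal W_2(g\#\eta,g'\#\eta)\le\|g-g'\|_\infty$.*

*Proof.* The divergence between $N(x,sI)$ and $N(x',sI)$ is $|x-x'|^2/(2s)$. Integrate against an optimal coupling and use the joint convexity of KL. The second bound follows from the coupling $(g(Z),g'(Z))$. ∎

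### 2.2. A bound in the reverse direction

For $0<\tau<T$ define

$$\mathcal D_{\tau,T}(\mu,\nu)=\int_\tau^TH^2(\mu_s,\nu_s)\,ds .$$

**Proposition 2.2.** *Let $\mu,\nu$ have finite second moments, let $\bar\mu=(\mu+\nu)/2$, and let $f$ be 1-Lipschitz. Define the posterior mean*

$$f_s(y)=\frac{\int f(x)\varphi_s(y-x)\,\bar\mu(dx)}{p_{\bar\mu,s}(y)}.$$

*With $J=\log_2(T/\tau)$, every $s\in[\tau,T]$ satisfies*

$$\big|(\mu-\nu)(f)-(\mu_s-\nu_s)(f_s)\big|\le4\sqrt{D\tau}+4\sqrt{DJ\,\mathcal D_{\tau,T}(\mu,\nu)}.$$

*Proof.* Let $Y_t=X+B_t$, where $B$ is a Brownian motion independent of $X$. Subscripts on $\mathbb E$ indicate the law of $X$. Independence of increments gives $f_t(Y_t)=\mathbb E_{\bar\mu}[f(X)\mid Y_v,\ v\ge t]$. Since conditional expectation is an orthogonal projection,

$$\mathbb E_{\bar\mu}\big(f(X)-f_t(Y_t)\big)^2\le\mathbb E_{\bar\mu}\big(f(X)-f(Y_t)\big)^2\le Dt. \tag{2.5}$$

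Put $s_j=2^{-j}s$, and let $j_*$ be the least $j\ge0$ with $s_j<4\tau$. Then $j_*\le J$, and $s_j\ge2\tau$ for $1\le j\le j_*$. Decompose

$$f(X)-f_s(Y_s)=\big[f(X)-f_{s_{j_*}}(Y_{s_{j_*}})\big]+\sum_{j=1}^{j_*}\Delta_j,\qquad\Delta_j=f_{s_j}(Y_{s_j})-f_{s_{j-1}}(Y_{s_{j-1}}),$$

and apply $\mathbb E_\mu-\mathbb E_\nu$. The bracket contributes at most twice its $L^1$ norm under $\bar\mu$. By (2.5), this is at most $4\sqrt{D\tau}$.

Orthogonality and (2.5) give $\mathbb E_{\bar\mu}\Delta_j^2\le Ds_{j-1}=2Ds_j$. The pair $(Y_{s_j},Y_{s_{j-1}})$ arises from $Y_{s_j}$ through the same Markov kernel under $\mu$ and under $\nu$. Hence (2.1) yields

$$|\mathbb E_\mu\Delta_j-\mathbb E_\nu\Delta_j|\le2\sqrt{2Ds_j}\;H(\mu_{s_j},\nu_{s_j}).$$

By data processing, $H(\mu_t,\nu_t)$ is nonincreasing in $t$. Therefore

$$s_jH^2(\mu_{s_j},\nu_{s_j})\le2\int_{s_j/2}^{s_j}H^2(\mu_t,\nu_t)\,dt.$$

These intervals lie in $[\tau,T]$ and have disjoint interiors. Cauchy–Schwarz over $j$ finishes the proof. ∎

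**Corollary 2.3.** *If $\mu(|\cdot|^2)\le 2D$, $\nu(|\cdot|^2)\le2D$ and $\tau\le1/2$, then*

$$\mathcal W_1(\mu,\nu)\le4\sqrt{D\tau}+8\sqrt{D\log_2(1/\tau)\,\mathcal D_{\tau,1}(\mu,\nu)}.$$

*Proof.* Apply Proposition 2.2 with $s=T=1$ and $f(0)=0$. We have $\bar\mu_1(f_1^2)\le\bar\mu(f^2)\le2D$ and $H^2(\mu_1,\nu_1)\le2\mathcal D_{\tau,1}$. Thus (2.1) bounds $|(\mu_1-\nu_1)(f_1)|$ by $4\sqrt{D\mathcal D_{\tau,1}}$. ∎

*Remark 2.4.* Since $H^2\le\mathrm{KL}$, Lemma 2.1 gives $\mathcal D_{\tau,1}\le\frac12\mathcal W_2^2\log(1/\tau)$. Up to logarithms, the factor $D$ and the remainder, a uniform variance therefore places the statistical distance between $\mathcal W_1$ and $\mathcal W_2$. ◇

## 3. Error analysis of the maximum likelihood estimators

Corollary 2.3 converts a Hellinger rate into the same Wasserstein rate. The minimax rate requires one more fact: coarse features of $\mu$ are learned faster than the size of the sieve suggests. Section 3.1 obtains this from repeated perturbations, and Section 3.2 from the first-order conditions of the likelihood.

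### 3.1. Arbitrary generator classes

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$, and let $\mu^n$ be their empirical measure. Let $N(r)\in[1,\infty]$ be the least number of Borel sets of diameter at most $r$ that cover the support of $\mu$.

**Lemma 3.1.** *For all $s>0$, $\ \mathbb E\,\chi^2(\mu^n_s\|\mu_s)\le eN(\sqrt s)/n$.*

*Proof.* By independence, the left side is at most

$$\frac1n\iint\frac{\varphi_s(y-x)^2}{p_{\mu,s}(y)}\,dy\,\mu(dx).$$

Partition the support into $N(\sqrt s)$ sets $A$ of diameter at most $\sqrt s$, discard the null ones, and let $\mu_A=\mu(\cdot\mid A)$. Jensen's inequality gives

$$\frac1{p_{\mu,s}(y)}\le\frac1{\mu(A)}\int\frac{\mu_A(dx')}{\varphi_s(y-x')}.$$

For $x,x'\in A$ we have $\int\varphi_s(y-x)^2/\varphi_s(y-x')\,dy=e^{|x-x'|^2/s}\le e$. Each $A$ therefore contributes at most $e$ to the double integral. ∎

Let $\mathcal G$ be a class of measurable maps into $\mathbb B$. Divide $[1/n,1]$ into $m$ consecutive intervals $I_1,\dots,I_m$ of equal length. Independently draw $S_{il}$ uniformly from $I_l$ and $\xi_{il}\sim N(0,I_D)$. Set $Y_{il}=X_i+\sqrt{S_{il}}\,\xi_{il}$, and let $\widehat g$ maximize

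$$\frac1{nm}\sum_{i=1}^n\sum_{l=1}^m\log p_{g,S_{il}}(Y_{il}) \tag{3.1}$$

over $\mathcal G$, to within $1/n$. For $m=1$, this is the log-likelihood of $n$ i.i.d. pairs $(S_i,Y_i)$.

**Theorem 3.2.** *Suppose $\mu(|\cdot|^2)\le2D$, and suppose $\mathcal G$ has a $(1/n)$-net $\mathcal G'\subseteq\mathcal G$ in $\|\cdot\|_\infty$ with $\log|\mathcal G'|\le k$. Let $\delta=\inf_{g\in\mathcal G}\mathcal W_2(\mu,g\#\eta)$. Then for every $r\in(0,1]$,*

$$\mathbb E\,\mathcal W_1^2(\widehat g\#\eta,\mu)\le CD\log n\left[\delta^2\log n+\frac{k}{nm}+\frac{r^2k}{n}+\frac1n\int_{r^2}^1N(\sqrt s)\,ds+\frac{\sqrt D\log n}{n}\right].$$

*For $r=1$ the integral is read as zero.*

*Proof.* Define

$$L_l(g)=\frac1n\sum_{i=1}^n\log\frac{p_{\mu,S_{il}}}{p_{g,S_{il}}}(Y_{il}),\qquad L=\frac1m\sum_{l=1}^mL_l.$$

Let $H_l^2(g)$ be the average of $H^2(\mu_s,(g\#\eta)_s)$ over $s\in I_l$. Choose $\widetilde g\in\mathcal G'$ with $\|\widetilde g-\widehat g\|_\infty\le1/n$.

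*Step 1: the value of the objective.* The mean of $1/s$ over $[1/n,1]$ is at most $2\log n$. Lemma 2.1 thus gives $\mathbb EL(g)\le\mathcal W_2^2(\mu,g\#\eta)\log n$ for each fixed $g$.

For $x,x'\in\mathbb B$,

$$|\log\varphi_s(y-x)-\log\varphi_s(y-x')|\le|x-x'|\,(|y|+1)/s.$$

Hence $|\log p_{\widetilde g,s}(y)-\log p_{\widehat g,s}(y)|\le(|y|+1)/(ns)$. Since $\mathbb E[|Y_{il}|+1\mid S_{il}]\le4\sqrt D$, the near optimality of $\widehat g$ gives

$$\mathbb EL(\widetilde g)\le\delta^2\log n+\frac{1+8\sqrt D\log n}{n}. \tag{3.2}$$

*Step 2: small variances.* For fixed $l$, the pairs $(S_{il},Y_{il})$ are i.i.d. By (2.4),

$$\mathbb E\max_{g\in\mathcal G'}\big[H_l^2(g)-L_l(g)\big]\le2k/n. \tag{3.3}$$

We use this for $l\le l_*:=\lceil mr^2\rceil$. The remaining intervals lie in $[r^2,1]$.

*Step 3: large variances.* Put $u_{g,s}=(p_{g,s}/p_{\mu,s})^{1/2}$ and

$$A_l(g)=\frac1n\sum_{i=1}^n\mathbb E\big[1-u_{g,S_{il}}(Y_{il})\mid X_i\big].$$

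Given $X_1,\dots,X_n$, all the pairs $(S_{il},Y_{il})$ are independent. As $xe^{1-x}\le1$, the variable $\zeta_g=n\sum_{l>l_*}\big(A_l(g)-\frac12L_l(g)\big)$ satisfies $\mathbb Ee^{\zeta_g}\le1$. By (2.2),

$$\mathbb E\max_{g\in\mathcal G'}\frac1m\sum_{l>l_*}\big[2A_l(g)-L_l(g)\big]\le\frac{2k}{nm}. \tag{3.4}$$

The quantity $A_l(g)$ is the average of $\mu^n_s(1-u_{g,s})$ over $s\in I_l$. Abbreviate $H=H(\mu_s,(g\#\eta)_s)$ and $\chi_s^2=\chi^2(\mu_s^n\|\mu_s)$. Then $\mu_s(1-u_{g,s})=H^2/2$ and $\mu_s((1-u_{g,s})^2)=H^2$. By Cauchy–Schwarz, simultaneously for all $g$,

$$\mu^n_s(1-u_{g,s})\ge\tfrac12H^2-H\chi_s\ge\tfrac14H^2-\chi_s^2. \tag{3.5}$$

*Step 4: conclusion.* We have $\mathcal D_{1/n,1}(\mu,g\#\eta)\le m^{-1}\sum_lH_l^2(g)$. Combining (3.3)–(3.5) gives

$$\tfrac12\,\mathbb E\,\mathcal D_{1/n,1}(\mu,\widetilde g\#\eta)\le\mathbb EL(\widetilde g)+\frac{2k(l_*+1)}{nm}+4\int_{r^2}^1\mathbb E\chi_s^2\,ds.$$

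Insert (3.2), Lemma 3.1 and $l_*\le mr^2+1$. The theorem follows from Corollary 2.3 and $\mathcal W_1(\widehat g\#\eta,\widetilde g\#\eta)\le1/n$. ∎

In applications we first divide the data by a constant, so that all generators take values in $\mathbb B$.

Consider the compositional class used in [4, 5, 15]. Its members have the form $G_q\circ\dots\circ G_0$. Each coordinate of $G_i$ depends on at most $t_i$ variables in a bounded box and has $\beta_i$-Hölder norm at most $K$. Set $\widetilde\beta_i=\beta_i\prod_{j>i}\min(\beta_j,1)$, and let $(\beta_*,t_*)$ be the pair $(\widetilde\beta_i,t_i)$ with the largest ratio $t_i/\widetilde\beta_i$.

By [15, proof of Thm. 1 and Lem. 5], there is a class of uniformly bounded sparse ReLU networks with two properties:

- It approximates every such generator uniformly, with error $\lesssim n^{-\beta_*/(2\beta_*+t_*)}$.
- It has a $(1/n)$-net with $k\lesssim n^{t_*/(2\beta_*+t_*)}\log^3n$.

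**Corollary 3.3.** *(a) Let $\mu=(g_0\#\eta)*N(0,\sigma_0^2I)$, where $g_0$ is compositional and $\sigma_0\in[0,1]$ is unknown. With this network class and $m=1$,*

$$\mathbb E\,\mathcal W_1(\widehat g\#\eta,g_0\#\eta)\lesssim n^{-\beta_*/(2\beta_*+t_*)}\log^2n+\sigma_0\log n.$$

*(b) Let $\mu=g_0\#\eta$ with $g_0\in\mathcal H^\beta$, $\beta\ge1$ and $d\ge2$. Put $\ell=n^{-1/(2\beta+d-2)}$. If $\mathcal G$ is a minimal $\ell^\beta$-net of $\mathcal H^\beta$ and $m\ge\ell^{-2}$, then*

$$\mathbb E\,\mathcal W_1(\widehat g\#\eta,\mu)\lesssim n^{-\beta/(2\beta+d-2)}\log n.$$

*Proof.* For (a), take $r=1$ and use Lemma 2.1 together with $\mathcal W_2(\mu,g_0\#\eta)\le\sigma_0\sqrt D$.

For (b), the entropy bound for Hölder balls [21, Thm. 2.7.1] gives $k\lesssim\ell^{-d}$. Since $g_0$ is Lipschitz, $N(r)\lesssim r^{-d}$ for $r\le1$. Take $r=\ell$ and note that $\ell^{2-d}/n=\ell^{2\beta}$. Every term in the bracket of Theorem 3.2 is then $\lesssim\ell^{2\beta}\log n$. ∎

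*Remark 3.4.* Up to logarithms, part (a) is the GAN bound [4, Thm. 3.2] on the same class of distributions. The likelihood exponent previously known for this class was $\beta_*/(2\beta_*+2t_*)$. ◇

*Remark 3.5.* Suppose (3.1) is replaced by its evidence lower bound, maximized jointly over $\mathcal G$ and a family of encoders. Only (3.2) changes. The term $\delta^2\log n$ becomes the infimum, over generators and encoders, of $\mathcal W_2^2(\mu,g\#\eta)\log n$ plus the mean KL divergence from the encoder to the exact latent posterior. The size of the encoder family does not enter. ◇

### 3.2. One perturbation per observation

Partition the latent space into $M$ cells of positive mass, and let $\eta_a$ be $\eta$ conditioned on cell $a$. Let $\mathcal G$ be a finite class of maps into $\mathbb B$, each sending every cell to a set of diameter at most $h$. For $g\in\mathcal G$ and a probability vector $\pi\in\mathbb R^M$, put

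$$\nu_\theta=\sum_{a=1}^M\pi_a\,g\#\eta_a,\qquad\theta=(g,\pi).$$

If $\eta$ is uniform and the cells are cubes, this is again a model of the form (1.1). Indeed $\nu_\theta=(g\circ T_\pi)\#\eta$, where $T_\pi$ cuts $[0,1]^d$ into slabs of widths $\pi_a$ and maps slab $a$ affinely onto cell $a$.

Draw $S_1,\dots,S_n$ independently and uniformly from $[h^2/n,h^2]$, and set $Y_i=X_i+\sqrt{S_i}\,\xi_i$. Define

$$\widehat\theta=(\widehat g,\widehat\pi)\in\arg\max_\theta\sum_{i=1}^n\log p_{\nu_\theta,S_i}(Y_i). \tag{3.6}$$

The maximum exists by compactness.

**Theorem 3.6.** *Suppose $X\sim\mu$ can be coupled with a vector $X'$ that takes at most $M$ values, all in $\mathbb B$, so that $|X-X'|\le h$. Let $\omega$ be the expected $\mathcal W_1$ distance between the law of $X'$ and the empirical measure of $n$ independent copies of $X'$. Put*

$$\delta=\inf_\theta\mathcal W_2(\mu,\nu_\theta),\qquad k=\log|\mathcal G|+M\log(nM).$$

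*Then*

$$\mathbb E\,\mathcal W_1(\nu_{\widehat\theta},\mu)\le C\sqrt{D\log n}\,\Big(\delta\sqrt{\log n}+h\sqrt{k/n}\Big)+\omega+\frac8n.$$

The improvement over the usual likelihood bound is the factor $h$ in front of $\sqrt{k/n}$.

*Proof.* Let $P$ be the law of $(S_1,Y_1)$, and let $P_\theta$ be the corresponding law with $\nu_\theta$ in place of $\mu$. Denote their densities by $p,p_\theta$ and the empirical measure of the pairs by $P_n$. Put

$$L(\theta)=P_n\log\frac p{p_\theta},\qquad\varepsilon^2=\frac{\delta^2\log n}{h^2}+\frac kn,\qquad\lambda=\frac{\varepsilon}{h\sqrt D}.$$

We use the following fact twice. If $|V|\le2h(1+|\xi|)$ with $\xi\sim N(0,I_D)$, then $\mathbb E\exp(V^2/(32h^2D))\le2$. By [22, Prop. 2.5.2 and Lem. 2.6.8], there is a universal $c_0$ such that

$$\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{c_0\lambda^2h^2D}=e^{c_0\varepsilon^2}. \tag{3.7}$$

By Jensen's inequality, (3.7) also holds for any conditional expectation of $V$.

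*Step 1: rounding and the Hellinger bound.* Define

$$w_a=\frac{\lceil nM\widehat\pi_a\rceil}{nM},\qquad\widetilde\pi=\frac{w}{|w|_1},\qquad\widetilde\theta=(\widehat g,\widetilde\pi).$$

Then $w\ge\widehat\pi$ and $|w-\widehat\pi|_1\le1/n$. The parameter $\widetilde\theta$ lies in a deterministic set $\Theta$ with $\log|\Theta|\le\log|\mathcal G|+M\log(nM+1)\le2k$.

Since $p_{\widetilde\theta}\ge p_{\widehat\theta}/(1+1/n)$, we have $L(\widetilde\theta)\le L(\theta)+1/n$ for every $\theta$. Lemma 2.1, the bound $\mathbb E(1/S_1)\le2h^{-2}\log n$ and (2.4) give

$$\mathbb EL(\widetilde\theta)\le C\varepsilon^2,\qquad\mathbb EH^2(P,P_{\widetilde\theta})\le C\varepsilon^2. \tag{3.8}$$

*Step 2: the average latent posterior matches the fitted prior.* Write $p_\theta=\sum_a\pi_aq_{g,a}$, where $q_{g,a}$ is the density corresponding to $g\#\eta_a$. The posterior probability of cell $a$ is $R_{\theta,a}=\pi_aq_{g,a}/p_\theta$, and $P_\theta(R_{\theta,a})=\pi_a$.

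Differentiating the log-likelihood at $\widehat\pi$ toward the $a$-th vertex of the simplex gives

$$P_n\big(q_{\widehat g,a}/p_{\widehat\theta}\big)\le1\qquad\text{for every }a. \tag{3.9}$$

The $\widehat\pi$-average of the left side is one, so equality holds whenever $\widehat\pi_a>0$. Hence $P_n(R_{\widehat\theta,a})=\widehat\pi_a$ for all $a$.

For vectors $0\le v\le v'$ with $v\neq0$,

$$\Big|\frac{v'}{|v'|_1}-\frac v{|v|_1}\Big|_1\le\frac{2|v'-v|_1}{|v|_1}.$$

This gives $|\widetilde\pi-\widehat\pi|_1\le2/n$. It also gives the posterior perturbation bound

$$\sum_a|R_{\widetilde\theta,a}-R_{\widehat\theta,a}|\le2\sum_a(w_a-\widehat\pi_a)\frac{q_{\widehat g,a}}{p_{\widehat\theta}}.$$

By (3.9), the $P_n$-mean of the right side is at most $2/n$. Therefore

$$\sum_a\big|(P_n-P_{\widetilde\theta})(R_{\widetilde\theta,a})\big|\le4/n. \tag{3.10}$$

*Step 3: model against data at resolution $h$.* For each $g$ and $a$, fix a point $c_{g,a}$ in the image of cell $a$. Let $\mathcal C_g\subset\mathbb B$ consist of these points and the values of $X'$, so that $|\mathcal C_g|\le2M$. Let $\psi_g$ be a measurable nearest-point projection onto $\mathcal C_g$.

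Every 1-Lipschitz function vanishing at the origin maps $\mathcal C_g$ into $[-1,1]$. So there is a set $\mathcal F_g$ of at most $(2n)^{2M}$ such functions that approximates all of them on $\mathcal C_g$ to within $1/n$. There are at most $e^{6k}$ pairs $(\theta,f)$ with $\theta=(g,\pi)\in\Theta$ and $f\in\mathcal F_g$. For each pair define

$$b_{\theta,f}(s,y)=\sum_aR_{\theta,a}(s,y)f(c_{g,a})-f(\psi_g(y)).$$

Realize $P_\theta$ by drawing $A\sim\pi$, then $Z\sim\eta_A$, and setting $Y=g(Z)+\sqrt S\xi$. Then $|Y-c_{g,A}|\le h(1+|\xi|)$, which implies $|\psi_g(Y)-c_{g,A}|\le2h(1+|\xi|)$. Moreover, $b_{\theta,f}(S,Y)$ is the conditional expectation of $f(c_{g,A})-f(\psi_g(Y))$ given $(S,Y)$. So $b_{\theta,f}$ satisfies (3.7) under $P_\theta$.

Consider

$$\zeta_{\theta,f}=n\big[\lambda(P_n-P_\theta)(b_{\theta,f})-c_0\varepsilon^2-L(\theta)\big].$$

The factor $e^{-nL(\theta)}$ changes the sampling law from $P$ to $P_\theta$, so $\mathbb Ee^{\zeta_{\theta,f}}\le1$. By (2.2) and (3.8),

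$$\mathbb E\max_{f\in\mathcal F_{\widehat g}}(P_n-P_{\widetilde\theta})(b_{\widetilde\theta,f})\le\frac{\mathbb EL(\widetilde\theta)+c_0\varepsilon^2+6k/n}{\lambda}\le Ch\varepsilon\sqrt D.$$

Using (3.10) and $|f(c_{g,a})|\le1$, we obtain

$$\mathbb E\max_{f\in\mathcal F_{\widehat g}}(P_{\widetilde\theta}-P_n)(f\circ\psi_{\widehat g})\le Ch\varepsilon\sqrt D+4/n. \tag{3.11}$$

*Step 4: data against truth at resolution $h$.* Enlarge the probability space to carry i.i.d. pairs $(X_i,X_i')$, independent of the perturbations. For $g\in\mathcal G$ and $f\in\mathcal F_g$, let $V_i=f(\psi_g(Y_i))-f(X_i')$. Since $X_i'\in\mathcal C_g$ and $|Y_i-X_i'|\le h(1+|\xi_i|)$, we have $|V_i|\le2h(1+|\xi_i|)$. By (3.7) and (2.2),

$$\mathbb E\max_{g,f}\frac1n\sum_i(V_i-\mathbb EV_i)\le\frac{c_0\varepsilon^2+6k/n}\lambda\le Ch\varepsilon\sqrt D.$$

The expected supremum of $n^{-1}\sum_if(X_i')-\mathbb Ef(X')$ over 1-Lipschitz $f$ equals $\omega$. Add these two bounds to (3.11). Passing from $\mathcal F_{\widehat g}$ to all 1-Lipschitz functions costs $2/n$, so

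$$\mathbb E\sup_f\,(P_{\widetilde\theta}-P)(f\circ\psi_{\widehat g})\le Ch\varepsilon\sqrt D+\omega+6/n. \tag{3.12}$$

*Step 5: scales below $h$.* Fix $\theta=(g,\pi)$ and a 1-Lipschitz $f$. Let $F(s,y)=f_s(y)$ be the posterior mean for the prior $\bar\mu=(\mu+\nu_\theta)/2$. Note that $\mathcal D_{h^2/n,h^2}(\mu,\nu_\theta)\le h^2H^2(P,P_\theta)$. Averaging Proposition 2.2 over $s\in[h^2/n,h^2]$ gives

$$(\nu_\theta-\mu)(f)\le(P_\theta-P)(F)+4h\sqrt{D/n}+4h\sqrt{D\log_2n}\;H(P,P_\theta).$$

When $X\sim\bar\mu$, the function $F-f\circ\psi_g$ is the conditional expectation of $f(X)-f(\psi_g(Y))$ given $(S,Y)$. Such an $X$ lies within $h$ of $\mathcal C_g$, so $|X-\psi_g(Y)|\le2h(1+|\xi|)$. Thus $F-f\circ\psi_g$ has norm at most $4h\sqrt D$ in $L^2((P+P_\theta)/2)$. By (2.1),

$$(P_\theta-P)(F)\le(P_\theta-P)(f\circ\psi_g)+8h\sqrt D\,H(P,P_\theta).$$

Both displays are deterministic, so we may set $\theta=\widetilde\theta$. Take the supremum over $f$, then expectations, and apply (3.8) and (3.12):

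$$\mathbb E\,\mathcal W_1(\nu_{\widetilde\theta},\mu)\le Ch\varepsilon\sqrt{D\log n}+\omega+6/n.$$

Finally, $\mathcal W_1(\nu_{\widehat\theta},\nu_{\widetilde\theta})\le|\widehat\pi-\widetilde\pi|_1\le2/n$ and $h\varepsilon\le\delta\sqrt{\log n}+h\sqrt{k/n}$. ∎

We can now settle the question of Section 1.1.

**Corollary 3.7.** *Let $\beta\ge1$ and $d\ge2$, and let $\Lambda$ be a common Lipschitz constant for $\mathcal H^\beta$. Take as cells the dyadic cubes of side $\ell\asymp n^{-1/(2\beta+d-2)}$. Let $\mathcal G\subset\mathcal H^\beta$ be a minimal $\ell^\beta$-net, and let $h=\Lambda\sqrt d\,\ell$. Then the estimator (3.6) satisfies*

$$\sup_{g_0\in\mathcal H^\beta}\mathbb E\,\mathcal W_1(\nu_{\widehat\theta},g_0\#\eta)\lesssim n^{-\beta/(2\beta+d-2)}\log n.$$

*Under the conditions of (1.3), it is therefore minimax optimal up to the factor $\log n$.*

*Proof.* Uniform weights give $\delta\le\ell^\beta$. Also $M=\ell^{-d}$ and $\log|\mathcal G|\lesssim\ell^{-d}$. Hence

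$$h\sqrt{k/n}\lesssim\ell^{1-d/2}\sqrt{(\log n)/n}\asymp\ell^\beta\sqrt{\log n}.$$

Let $z_j(Z)$ be the center of the dyadic cube of side $2^{-j}$ that contains $Z$, and write $\ell=2^{-j_0}$. Take $X=g_0(Z)$ and $X'=g_0(z_{j_0}(Z))$.

For 1-Lipschitz $f$, the increment $f\circ g_0\circ z_j-f\circ g_0\circ z_{j-1}$ is constant on cubes of side $2^{-j}$ and bounded by $\Lambda\sqrt d\,2^{-j}$. The empirical frequencies of these $2^{jd}$ cubes have expected total absolute error at most $\sqrt{2^{jd}/n}$. Telescoping gives

$$\omega\le\Lambda\sqrt d\sum_{j=1}^{j_0}2^{-j}\sqrt{2^{jd}/n}\lesssim\ell^\beta\log n.$$

Now apply Theorem 3.6. ∎

## 4. A lower bound for fixed-variance perturbations

With a single noise level, the likelihood penalizes a small displacement normal to the support more heavily than a much larger error along it. We turn this into a lower bound using measures on a circle. Assume $D\ge3$.

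**Lemma 4.1.** *Let $\mu$ be uniform on the circle $\{\rho(\cos\vartheta,\sin\vartheta,0,\dots,0)\}$. Let $\nu$ have density $1+a\cos q\vartheta$ with respect to $\mu$, where $0<a\le1/2$ and $q\ge1$ is an integer. Then:*

1. *$\mathcal W_1(\mu,\nu)\ge a\rho/(2q)$.*
2. *$\mathrm{KL}(\mu_{\sigma^2}\|\nu_{\sigma^2})\le2a^2$. If $\rho\le\sigma$, it is also at most $6a^2(\rho/\sigma)^{2q}$.*
3. *Both measures have generators with $\beta$-Hölder norm $\lesssim\rho q^{\lceil\beta\rceil}$.*

*Proof.* The function $(\rho/q)\cos q\vartheta$ is 1-Lipschitz on the circle, because $|e^{iq\vartheta}-e^{iq\vartheta'}|\le q|e^{i\vartheta}-e^{i\vartheta'}|$. Integrating it proves item 1.

Let $Y=X+\sigma\xi$ with $X\sim\mu$. The density of $\nu_{\sigma^2}$ with respect to $\mu_{\sigma^2}$ is $1+a\,\mathbb E[\cos q\vartheta\mid Y]\ge1/2$. Bounding KL by $\chi^2$ gives

$$\mathrm{KL}(\mu_{\sigma^2}\|\nu_{\sigma^2})\le2a^2\,\mathbb E\big(\mathbb E[\cos q\vartheta\mid Y]\big)^2\le2a^2.$$

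Let $Y'$ and $\xi'$ denote the first two coordinates of $Y$ and $\xi$. The posterior of $\vartheta$ is von Mises with concentration $\kappa=\rho|Y'|/\sigma^2$. Comparing the power series of the modified Bessel functions $\mathsf I_q$ and $\mathsf I_0$ term by term,

$$|\mathbb E[\cos q\vartheta\mid Y]|\le\frac{\mathsf I_q(\kappa)}{\mathsf I_0(\kappa)}\le\frac{(\kappa/2)^q}{q!}.$$

If $\rho\le\sigma$, then $\kappa/2\le(\rho/\sigma)\max(1,|\xi'|)$. Since $\mathbb E\max(1,|\xi'|)^{2q}\le1+2^qq!\le3(q!)^2$, item 2 follows.

For item 3, generate the angle from the first latent coordinate by inverting $\vartheta\mapsto(\vartheta+(a/q)\sin q\vartheta)/(2\pi)$, with $a=0$ for $\mu$. This map has derivative at least $1/(4\pi)$, so the $j$-th derivative of its inverse is $O(q^{j-1})$. The chain rule gives the claim. ∎

**Theorem 4.2.** *There are constants $C_0,c,n_0>0$, depending only on $\beta,d,D,K$, with the following property. Let $n\ge n_0$, $\sigma>0$ and $\delta\in(0,1]$ satisfy*

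$$n\min(1,\delta^2/\sigma^2)\ge C_0\,\delta^{-d/\beta}. \tag{4.1}$$

*Then there are $g_0\in\mathcal H^\beta$ and a sieve $\mathcal G$ such that $\log|\mathcal G|\lesssim\delta^{-d/\beta}$, every member of $\mathcal H^\beta$ is uniformly within $\delta$ of $\mathcal G$, and the estimator (1.2) satisfies*

$$\mathbb P\Big(\mathcal W_1(\widehat g\#\eta,g_0\#\eta)\ge c\,n^{-\beta/(2\beta+2d)}/\log n\Big)\ge\tfrac12.$$

*Proof.* Take $C_0\ge10^4$, and put $\varepsilon=\min(1,\delta/\sigma)$ and $t=n^{-\beta/(2\beta+2d)}$. If both $\varepsilon<t$ and $\sigma<t$, then $\delta<t^2$. This would give $n\varepsilon^2<nt^2=t^{-2d/\beta}<\delta^{-d/\beta}$, contrary to (4.1). So one of the following choices in Lemma 4.1 is available:

- If $\varepsilon\ge t$, take $q=1$, $a=t/100$, and $\rho$ a small constant.
- If $\sigma\ge t$, take $q=\lceil\log n\rceil$, $a=1/2$, and $\rho=t/e$.

In either case, for large $n$ the measures $\mu,\nu$ have generators $g_0,g_1\in\mathcal H^\beta$. Since (4.1) implies $n\varepsilon^2\ge C_0$, they satisfy

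$$\mathcal W_1(\mu,\nu)\ge ct/\log n,\qquad\mathrm{KL}(\mu_{\sigma^2}\|\nu_{\sigma^2})\le\varepsilon^2/5000.$$

Let $v=(\delta/2)e_3$, where $e_3$ is the third basis vector. The squared Hellinger distance between $\mu_{\sigma^2}$ and its translate by $v$ is $2-2e^{-\delta^2/(32\sigma^2)}\ge\varepsilon^2/25$.

Start from a minimal $(\delta/2)$-net of $\mathcal H^\beta$. Replace $g$ by $g+v$ whenever $H(\mu_{\sigma^2},(g\#\eta)_{\sigma^2})<\varepsilon/10$. The resulting class $\mathcal G_0$ approximates $\mathcal H^\beta$ to within $\delta$. By the triangle inequality and translation invariance, all its members are at Hellinger distance at least $\varepsilon/10$ from $\mu_{\sigma^2}$ after smoothing. Set $\mathcal G=\mathcal G_0\cup\{g_1\}$.

Let $L(g)$ be the empirical mean of $\log(p_{\mu,\sigma^2}/p_{g,\sigma^2})$ over the perturbed sample. By (2.3) and a union bound,

$$\mathbb P\Big(\min_{g\in\mathcal G_0}L(g)\le\varepsilon^2/200\Big)\le|\mathcal G_0|\,e^{-n\varepsilon^2/400}\le\tfrac14,$$

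provided $C_0$ is large enough.

Since $\mathbb Ee^{-nL(g_1)}=1$, the negative part of $L(g_1)$ has mean at most $1/n$. Its positive part therefore has mean at most $\varepsilon^2/5000+1/n$. Markov's inequality gives $\mathbb P(L(g_1)\ge\varepsilon^2/200)\le1/4$. Hence $\widehat g=g_1$ with probability at least $1/2$. ∎

*Remark 4.3.* Condition (4.1) says that the approximation term $\delta^2/\sigma^2$ dominates the entropy term $\delta^{-d/\beta}/n$. Up to constants, it includes the balanced tuning that produces the exponent of [5]. In this regime, no argument using only the accuracy and entropy of the sieve can improve that exponent. The theorem does not assert that the particular network sieve of [5] is slow. ◇

## 5. Conclusion

Adversarial training has no polynomial statistical advantage over likelihood training for Hölder generators in the Wasserstein-1 distance. A uniformly distributed perturbation variance makes the likelihood sensitive to errors at each small scale in proportion to their transport cost. Large scales are then controlled either by repeating the perturbation or by fitting the latent weights.

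Several questions remain:

1. We do not know whether the factor $\log n$ is needed for these estimators.
2. Our sieves depend on $\beta$, and an adaptive penalized version would be useful.
3. It is open whether a specially designed sieve can reach the minimax rate with a fixed variance.
4. Extending the result to $\mathcal W_2$ would require a replacement for Proposition 2.2, which relies on Lipschitz duality.
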